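\documentclass{article}
\usepackage{fullpage,times,hyperref}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\def\reals{{\mathbb R}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\e{\mathbf{e}}
\def\ba{\mathbf{a}}
\def\bc{\mathbf{c}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\xs{\mathbf{x}^{\star}}
\def\F{\mathcal{F}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Exact Optimality of the Polyak Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to the last query, the dimension-free oracle complexity of convex minimization when the optimality gap lies between two given convex functions of the distance to the optimum, the lower one being less steep. Gradient descent with a rescaled Polyak step attains this complexity, and no randomized first order method saves even one query. For Lipschitz objectives the classical Polyak step is itself exactly optimal, under all such growth conditions at once. We then show that a single method, given neither the regime nor the optimal value nor any bound on it, attains the same complexity up to a factor $1+o(1)$ and an additive polylogarithmic term.
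\end{abstract}

\section{Introduction}

The textbook step sizes for gradient descent,
\begin{equation}\label{eq:gd}
\x_{t+1}=\x_t-\eta_t\nabla f(\x_t),
\end{equation}
depend on properties of $f$ that are rarely known. Hazan and Kakade \cite{HK} showed that the rule of Polyak \cite{Polyak}, $\eta_t=(f(\x_t)-f(\xs))/\|\nabla f(\x_t)\|^2$, recovers the textbook rates in four regimes at once. They also showed that a lower bound can stand in for $f(\xs)$, at the cost of a logarithmic factor. Two questions remain. In what sense is this rule the best possible? And how much must a method lose if it knows nothing about the problem?

For functions with Lipschitz gradients the textbook rates are not the best possible. Momentum improves on them \cite{Nesterov}, and so do other step size schedules \cite{AP}. However, the analysis in \cite{HK} uses smoothness and strong convexity only through inequalities that relate the gap, the gradient norm and the distance to the optimum \emph{at a single point}. Sharpness, H\"older error bounds and self-bounding gradients are assumptions of the same kind. We answer both questions for a nonparametric family of such assumptions,
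\[
\varphi(\|\x-\xs\|)\ \le\ f(\x)-f(\xs)\ \le\ \psi(\|\x-\xs\|),
\]
with or without the corresponding bound on the gradient. Table~\ref{table} shows the four cases that occur in \cite{HK}.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c|c|c}
 & Lipschitz & quadratic bound & Lipschitz, growth & well conditioned\\ \hline
$\psi(t)$ & $Gt$ & $\beta t^2/2$ & $Gt$ & $\beta t^2/2$\\ \hline
$\varphi(t)$ & $0$ & $0$ & $\alpha t^2/2$ & $\alpha t^2/2$\\ \hline
queries & $\frac{G^2D^2}{\eps^2}$ & $\frac{\beta D^2}{2\eps}$ &
$\frac{4G^2}{\alpha\eps}-\frac{4G^2}{\alpha^2D^2}$ &
$\frac{\beta}{\alpha}\left(1+\ln\frac{\alpha D^2}{2\eps}\right)$\\ \hline
\end{tabular}
\end{center}
\caption{The cost of error $\eps$ from initial distance $D$. The entries are the integral $I$ of Section~\ref{sec:prelim}, which differs from the exact complexity $N$ by at most an additive logarithm. The last two columns assume $\eps\le\alpha D^2/2$, together with $\alpha D<G$ and $\alpha<\beta$ respectively. In the third, $\varphi$ is continued affinely beyond $D$.}
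\label{table}
\end{table}

{\bf This work:} We show that the complexity of each regime equals the length $N$ of an explicit scalar recursion. The lower bound holds for randomized methods that are told $\varphi$, $\psi$ and $f(\xs)$. Plain gradient descent meets it with a Polyak step that depends on $\psi$ but not on $\varphi$, the initial distance or the accuracy. For Lipschitz functions the classical step meets it. Finally, we give one method that takes only a starting point as input and needs $N+o(N)$ queries, plus a polylogarithmic term, in every regime. To leading order, knowing the parameters and the optimal value is therefore worth nothing.

Exact complexities were known without growth. The first column is due to Drori and Teboulle \cite{DT}. The second is due to Goujaud, Taylor and Dieuleveut \cite{GTD}, who also adapt to other upper envelopes by exact line searches. Guille-Escuret et al.\ \cite{GE} prove that gradient descent is exactly optimal on a pointwise class that includes non-convex functions. For convex functions under growth conditions, the results we are aware of determine rates. These go back to Shor \cite{Shor}, Goffin \cite{Goffin}, and Nemirovski and Nesterov \cite{NN}. He et al.\ \cite{He} analyze the Polyak step under H\"older conditions, and a result of Wang, reported in \cite{WZ}, shows that it reduces the distance at the optimal rate for Lipschitz functions with H\"older growth.

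On the adaptive side, Carmon and Hinder \cite{CH} pay a $\log\log$ factor for an unknown distance. Jiang, Tang and Zhang \cite{JTZ} and Kuruzov et al.\ \cite{Kur} obtain optimal orders of complexity under unknown smoothness and growth. Their methods accelerate under two-point smoothness assumptions, which lie outside the scope of this note.

\section{Convexity Preliminaries}\label{sec:prelim}

Let $f:\reals^n\to\reals$ be convex, with a minimizer $\xs$. A query at $\x$ returns $f(\x)$ and a subgradient $\nabla f(\x)$. As usual, the choice of subgradient is part of the instance. We write:
\begin{itemize}
\item $h(\x)=f(\x)-f(\xs)$ for the gap and $d(\x)=\|\x-\xs\|$ for the distance;
\item $h_t$, $d_t$, $\nabla_t$ for the gap, distance and subgradient at $\x_t$;
\item $D$ for an upper bound on $d_0$.
\end{itemize}

A \emph{regime} is a pair $(\varphi,\psi)$ of convex nondecreasing functions on $[0,\infty)$, vanishing at $0$, such that $\psi$ is strictly increasing and
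\[
r=\psi^{-1}\circ\varphi \quad\text{is $\theta$-Lipschitz for some }\theta\in(0,1).
\]
The last condition says that, at equal heights, the lower envelope is less steep than the upper one. We set $\psi=0$ on the negative axis. A regime defines two classes, each ranging over all dimensions. The large class $\F$ requires $d_0\le D$ and
\begin{equation}\label{eq:env}
\varphi(d(\x))\le h(\x)\le\psi(d(\x))
\end{equation}
whenever $d(\x)\le D$. The small class $\F^\circ\subseteq\F$ requires \eqref{eq:env} everywhere, and also that all subgradients satisfy
\begin{equation}\label{eq:grad}
\|\nabla f(\x)\|\le\psi'\big(\psi^{-1}(h(\x))\big),
\end{equation}
where $\psi'$ is the right derivative. For $\psi(t)=Gt$ this reads $\|\nabla f\|\le G$, and for $\psi(t)=\beta t^2/2$ it reads $\|\nabla f\|^2\le2\beta h$. Our two theorems give upper bounds on $\F$ and a lower bound on $\F^\circ$. They therefore cover every class in between, for example the one defined by $h\ge\varphi(d)$ and $\|\nabla f\|\le\beta d$.

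Fix an accuracy $0<\eps<\psi(D)$ and let
\[
r_\eps=\psi^{-1}(\eps),\qquad s(\rho)=\max\{r_\eps,\,r(\rho)\}.
\]
Define the integer $N$ by the recursion
\begin{equation}\label{eq:rec}
\rho_0=D,\qquad \rho_{t+1}^2=\rho_t^2-s(\rho_t)^2,\qquad N=\min\{t:\rho_t\le r_\eps\}.
\end{equation}
Note that $s(\rho_t)<\rho_t$ for $t<N$. The continuous counterpart of $N$ is
\[
I=I(D),\qquad\text{where}\qquad I(\rho)=\int_0^\rho\frac{2u\,du}{s(u)^2}.
\]
Since $s$ is nondecreasing,
\begin{equation}\label{eq:Idrop}
I(\rho)-I(\rho')\ge\frac{\rho^2-\rho'^2}{s(\rho)^2}\qquad\text{for }0\le\rho'\le\rho .
\end{equation}
Lemma~\ref{lem:elem} in the appendix shows that $\rho^2-s(\rho)^2$ is nondecreasing and that
\begin{equation}\label{eq:NI}
N\le I\le N+1+2\ln(D/r_\eps).
\end{equation}

Our upper bounds rest on the following form of a classical observation (see \cite[Section 3.2]{Nesterov}).

\begin{lemma}\label{lem:margin}
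Let $f\in\F$.
\begin{enumerate}
\item If $0<m\le D$ and $h(\x)\ge\psi(m)$, then $\ip{\nabla f(\x)}{\x-\xs}\ge m\|\nabla f(\x)\|$.
\item If $h(\x)>\eps$ and $0\le\rho\le\min\{d(\x),D\}$, then $h(\x)\ge\psi(s(\rho))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The point $\y=\xs+m\nabla f(\x)/\|\nabla f(\x)\|$ has $h(\y)\le\psi(m)\le h(\x)$. Hence $\ip{\nabla f(\x)}{\y-\x}\le0$, which is the first claim. For the second, $h$ is nondecreasing along rays from $\xs$. So $h(\x)\ge\max\{\eps,\varphi(\rho)\}=\psi(s(\rho))$.
\end{proof}

\section{Main Results}

Polyak's principle is to minimize the available bound on the next distance. With $m_t=\psi^{-1}(h_t)$, Lemma~\ref{lem:margin} gives
\begin{equation}\label{eq:onestep}
d_{t+1}^2\le d_t^2-2\eta_t m_t\|\nabla_t\|+\eta_t^2\|\nabla_t\|^2 .
\end{equation}
The best step thus has length $m_t$, which leads to Algorithm~\ref{alg:polyak}. Our first result says that this greedy choice cannot be improved by any use of memory, momentum or randomness.

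\begin{algorithm}[t]
\caption{GD with the rescaled Polyak step}\label{alg:polyak}
\begin{algorithmic}[1]
\STATE Input: $\x_0$, $f(\xs)$, $\psi$
\FOR{$t=0,1,\dots$}
\STATE $\x_{t+1}=\x_t-\psi^{-1}(h_t)\,\nabla_t/\|\nabla_t\|$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
(Exact Complexity) Fix a regime, $D$ and $\eps$.
\begin{enumerate}
\item For every $f\in\F$, Algorithm~\ref{alg:polyak} has $h_t\le\eps$ for some $t\le N$.
\item For every $\delta>0$, the following holds in all sufficiently large dimensions. For every randomized first order method there is $f\in\F^\circ$ with $f(\xs)=0$ such that, with probability at least $1-\delta$, the method's first $N$ query points $\y_0,\dots,\y_{N-1}$ all have gap larger than $\eps$.
\end{enumerate}
\end{theorem}

An output point can be counted as one more query. So $N$ oracle answers suffice to produce an $\eps$-optimal point, and $N-1$ do not.\footnote{The third column of Table~\ref{table} corresponds to an error of about $4G^2/(\alpha T)$. The argument in \cite{HK} gives this same constant once its auxiliary sequence is normalized as $\alpha^2d_t^2/(4G^2)$; the constant printed there is $1$.} The classical step, which does not use $\psi$, loses little or nothing.

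\begin{corollary}\label{cor}
(The Classical Step) Let $f\in\F$ satisfy \eqref{eq:grad} at the iterates, and run \eqref{eq:gd} with $\eta_t=\lambda h_t/\|\nabla_t\|^2$.
\begin{enumerate}
\item If $\psi(t)=Gt$ and $\lambda=1$, then $h_t\le\eps$ for some $t\le N$.
\item If $t\psi'(t)\le2\psi(t)$ for all $t$, then $h_t\le\eps$ for some $t\le\frac43I$ when $\lambda=1$, and for some $t\le\frac98I$ when $\lambda=\frac43$.
\end{enumerate}
\end{corollary}

Our second result dispenses with $f(\xs)$ and $\psi$ altogether. We translate so that $\x_0=0$, and all methods stop if they meet a zero subgradient.

\begin{theorem}\label{thm:adaptive}
(Adaptivity at No Leading Cost) There is an absolute constant $C$ such that, for every regime, every $D$ and $\eps$, and every $f\in\F$, Algorithm~\ref{alg:full} queries a point with gap at most $\eps$ within
\[
N+C\,N^{15/16}+C\,\Lambda^{15}
\]
queries, where $\Lambda=\max\{1,|\ln D|,|\ln r_\eps|\}$.
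\end{theorem}

In the first three columns of Table~\ref{table} this is $(1+o(1))N$ as $\eps\to0$. In the last column it is $(1+o(1))N$ when $\beta/\alpha$ dominates a fixed power of $\Lambda$; for a fixed condition number the bound does not give a linear rate. We have not optimized the exponents. Algorithm~\ref{alg:full} maintains a matrix, and it is meant as a statement about query complexity rather than as a practical method.

\subsection{Analysis: the exact case}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 1]
Suppose that $t<N$, $d_t\le\rho_t$ and $h_t>\eps$. Then $s(d_t)\le m_t\le d_t\le D$. By \eqref{eq:onestep} and the monotonicity of $\rho^2-s(\rho)^2$,
\[
d_{t+1}^2\le d_t^2-m_t^2\le d_t^2-s(d_t)^2\le\rho_{t+1}^2 .
\]
So if $h_0,\dots,h_{N-1}$ all exceed $\eps$, then $d_N\le r_\eps$ and $h_N\le\psi(r_\eps)=\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\ell=h_t/\|\nabla_t\|$. Convexity and Lemma~\ref{lem:margin} give
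\[
d_t^2-d_{t+1}^2\ge2\lambda\ell\max\{\ell,m_t\}-\lambda^2\ell^2,
\]
and \eqref{eq:grad} gives $\ell\ge\psi(m_t)/\psi'(m_t)$. In the first case $\ell\ge m_t$, so the decrease is at least $m_t^2$ and the previous proof applies.

In the second case $\ell\ge m_t/2$. As a function of $\ell$, the right side is concave on $[m_t/2,m_t]$ and increasing afterwards. It is therefore at least $\gamma m_t^2$, where $\gamma=\min\{\lambda-\lambda^2/4,\,2\lambda-\lambda^2\}$ equals $3/4$ or $8/9$. By \eqref{eq:Idrop}, each step with $h_t>\eps$ lowers $I(d_t)$ by at least $\gamma$.
\end{proof}

For the lower bound we hide $\xs$ in a random orthonormal frame and reveal one direction per query, following \cite{NY,WS}. The difficulty is the growth condition. The obvious way to enforce it is to take a maximum with $\varphi(d(\x))$, but the gradient of that term gives $\xs$ away. We cover this term, at every point the method can find, by a function that reveals only the next direction. The next lemma supplies such a cover with no loss in the constants. In it, $y$ is the coordinate along the next direction and $a$ is the length of the rest of the visible displacement.

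\begin{lemma}\label{lem:cover}
Let $\Phi:[0,\infty)\to(0,\infty)$ be convex and nondecreasing, with $\psi^{-1}\circ\Phi$ $1$-Lipschitz. Let $s$ and $\rho$ be numbers with $\psi^{-1}(\Phi(\rho))\le s\le\rho$. Then there is a convex $P:\reals^2\to[0,\infty)$, nondecreasing in its first argument, such that $\psi^{-1}\circ P$ is $1$-Lipschitz, $P(0,0)=0$, and
\[
P(a,s)=\Phi\big(\sqrt{a^2+\rho^2}\big)\qquad\text{for all }a\ge0 .
\]
\end{lemma}
\begin{proof}
Put $F(a)=\Phi(\sqrt{a^2+\rho^2})$, $g=\psi^{-1}\circ F$ and $q(a)=\sqrt{a^2+s^2}$. The function $F$ is convex. We have $g(0)\le q(0)$, and since $s\le\rho$, the increments of $g$ on $[0,\infty)$ are at most those of $q$. Thus
\begin{equation}\label{eq:qg}
q-g\ \text{ is nonnegative and nondecreasing on }[0,\infty).
\end{equation}
Fix $a_0\ge0$ and a nondecreasing affine function $\ell\le F$ with $\ell(a_0)=F(a_0)$. Let $\sigma$ be the minimum of $q(a)-\psi^{-1}(\ell(a))$ over $\{a\in[0,a_0]:\ell(a)\ge0\}$, attained at $b$. Let $\tau=q(b)-\sigma=\psi^{-1}(\ell(b))$. Then $\sigma\ge0$ and $0\le\tau\le g(b)$.

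The convex function $K(a)=\psi(q(a)-\sigma)$ lies above $\ell$ on all of $\reals$. On $[0,a_0]$ this follows from the choice of $\sigma$. For $a\ge a_0$, \eqref{eq:qg} gives $q(a)-g(a)\ge q(a_0)-g(a_0)\ge\sigma$, so $K\ge F\ge\ell$. For $a<0$ we have $K(a)\ge K(0)\ge\ell(0)\ge\ell(a)$. Since $K(b)=\ell(b)$, the slope of $\ell$ is a subgradient of $K$ at $b$. It therefore equals $\gamma q'(b)$ for some $\gamma\in\partial\psi(\tau)$.

Let $\chi$ agree with $\psi$ up to $\tau$ and continue affinely with slope $\gamma$. Then $\chi$ is convex and nondecreasing, and $\psi^{-1}\circ\chi$ is $1$-Lipschitz. Define
\[
p(a,y)=\chi\left(\frac{ab+ys}{q(b)}-\sigma\right).
\]
Since $(b,s)/q(b)$ is a unit vector with $b\ge0$, the function $p$ is convex and nondecreasing in $a$, $\psi^{-1}\circ p$ is $1$-Lipschitz, and $p(0,0)=0$. Moreover $p(a,s)=\chi(\tau+q'(b)(a-b))$. For $a\ge b$ this equals $\ell(a)$. For $0\le a\le b$, convexity of $q$ and \eqref{eq:qg} give
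\[
\tau+q'(b)(a-b)\le g(b)+q(a)-q(b)\le g(a).
\]
Hence $p(\cdot,s)\le F$ on $[0,\infty)$, with equality at $a_0$. Take $P$ to be the supremum of these functions over $a_0\ge0$. It is finite because each is at most $\psi(\sqrt{a^2+y^2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}, part 2]
Take $\x_0=0$. The proof has four steps.

{\bf Step 1: creating slack.} Choose $\theta^{-1/2}\ge\lambda_0>\lambda_1>\dots>\lambda_N=1$ and set
\[
\Phi_t(\rho)=\max\left\{\lambda_t\eps,\ \lambda_t\varphi(\rho),\ \psi\big(\lambda_t\sqrt\theta\,\rho-D\big)\right\},\qquad \mu_t=\psi^{-1}\circ\Phi_t .
\]
Each $\Phi_t$ is positive, convex and nondecreasing. By concavity of $\psi^{-1}$, the function $\psi^{-1}(\lambda_t\varphi)$ is $\lambda_t\theta$-Lipschitz. So $\mu_t$ is $1$-Lipschitz and equals $\lambda_t\sqrt\theta\rho-D$ for large $\rho$. Also $\mu_t>\mu_{t+1}$ everywhere. Hence there is $c>0$ such that
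\begin{equation}\label{eq:slack}
\mu_t(\rho)-\mu_{t+1}(\rho)\ge c(1+\rho)\quad\text{and}\quad\mu_N(\rho)\ge s(\rho)\qquad\text{for all }\rho\ge0,\ t<N .
\end{equation}
Define
\[
\tilde\rho_0=D,\qquad s_t=\mu_t(\tilde\rho_t),\quad\tilde\rho_{t+1}^2=\tilde\rho_t^2-s_t^2\quad(t<N-1),\qquad s_{N-1}=\tilde\rho_{N-1}.
\]
As $\lambda_0\to1$, each $\mu_t$ tends to $s$ uniformly on $[0,D]$. Since $s(\rho_t)<\rho_t$ for $t<N$, we can fix $\lambda_0$ so close to $1$ that this recursion is well defined and $\mu_t(\tilde\rho_t)\le s_t\le\tilde\rho_t$ for all $t<N$. Note that $\tilde\rho_t^2=\sum_{j\ge t}s_j^2$. Let $P_t$ be given by Lemma~\ref{lem:cover} for $\Phi_t$, $s_t$ and $\tilde\rho_t$. Finally, fix $\zeta>0$ such that
\begin{equation}\label{eq:zeta}
3N\zeta(D+\rho)<\tfrac c2(1+\rho)\qquad\text{for all }\rho\ge0 .
\end{equation}
None of these choices depends on the dimension.

{\bf Step 2: the function.} Let $\e_0,\dots,\e_{N-1}$ be a uniformly random orthonormal frame in $\reals^n$. Put $\bc_t=-\sum_{j<t}s_j\e_j$ and $\xs=\bc_N$, so that $\|\xs\|=D$. For $t\le k<N$ define
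\begin{align*}
U_{t,k}&=\{\bu:\ \|\bu\|\le1,\ \ip{\bu}{\e_t}=0,\ |\ip{\bu}{\e_j}|\le\zeta\text{ for }t<j\le k\},\\
a_{t,k}(\x)&=\max_{\bu\in U_{t,k}}\ip{\bu}{\x-\bc_t}-\zeta\sum_{j>t}s_j,\\
p_{t,k}(\x)&=P_t\big(a_{t,k}(\x),\ \ip{\e_t}{\x}+s_t\big).
\end{align*}
These depend on the frame only through $\e_0,\dots,\e_k$. Write $p_t=p_{t,N-1}$, and set
\[
f(\x)=\max\Big\{\varphi(d(\x)),\ \max_{t<N}p_t(\x)\Big\},\qquad f_k(\x)=\max_{t\le k}p_{t,k}(\x).
\]
The function $f$ is convex and at least $\varphi(d)$. Since $a_{t,N-1}(\xs)\le0$ and $\ip{\e_t}{\xs}+s_t=0$, we have $f(\xs)=0$. The function $a_{t,k}$ is $1$-Lipschitz and constant along $\e_t$, so the argument of $P_t$ is a $1$-Lipschitz map into $\reals^2$. Hence $\psi^{-1}\circ f$ is $1$-Lipschitz. This implies $f\le\psi(d)$ and \eqref{eq:grad}, so $f\in\F^\circ$.

The oracles of $f$ and $f_k$ choose subgradients by the same rule. They take the smallest $t$ whose piece attains the maximum, the minimum-norm maximizer $\bu$ in that piece, and the minimum-norm subgradient $(\gamma_1,\gamma_2)$ of $P_t$, and they return $\gamma_1\bu+\gamma_2\e_t$. If only $\varphi(d)$ attains the maximum, the oracle of $f$ returns its minimum-norm subgradient.

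{\bf Step 3: a simulated run.} Answer the query $\y_k$ with the oracle of $f_k$, for $k=0,\dots,N-1$. Given the method's random seed, $\y_k$ is a function of $\e_0,\dots,\e_{k-1}$. The minimum-norm maximizer $\bu_{t,k}$ in $a_{t,k}(\y_k)$ is a function of $\e_0,\dots,\e_k$. Conditionally on an initial part of the frame, each later $\e_j$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. By Chebyshev's inequality, with probability at least $1-2N^3/(\zeta^2(n-N))$,
\begin{equation}\label{eq:good}
|\ip{\e_j}{\y_k}|\le\zeta\|\y_k\|\ \text{ for all }k\le j,\qquad|\ip{\e_j}{\bu_{t,k}}|\le\zeta\ \text{ for all }t\le k<j .
\end{equation}

{\bf Step 4: the simulation is faithful.} Assume \eqref{eq:good} and fix $k$. For $t\le k$, the vector $\bu_{t,k}$ lies in the smaller set $U_{t,N-1}$. It is therefore the minimum-norm maximizer there too, and $p_t(\y_k)=p_{t,k}(\y_k)$.

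Now let $t\ge k$. Obtain $\y'$ from $\y_k$ by deleting the components along $\e_k,\dots,\e_{N-1}$. Then $\y'-\bc_t$ is orthogonal to $\e_t,\dots,\e_{N-1}$, and so
\[
a_{t,N-1}(\y')=\|\y'-\bc_t\|-\zeta\sum_{j>t}s_j,\qquad d(\y')^2=\|\y'-\bc_t\|^2+\tilde\rho_t^2 .
\]
Lemma~\ref{lem:cover} gives $P_t(\|\y'-\bc_t\|,s_t)=\Phi_t(d(\y'))$. Using the Lipschitz bounds and $\|\y_k-\y'\|\le\sqrt N\zeta\|\y_k\|$, we get
\[
\big|\psi^{-1}(p_t(\y_k))-\mu_t(d(\y_k))\big|\le2\sqrt N\zeta\|\y_k\|+N\zeta D\le3N\zeta\big(D+d(\y_k)\big).
\]
By \eqref{eq:slack} and \eqref{eq:zeta}, $p_k(\y_k)$ strictly exceeds $\eps$, $\varphi(d(\y_k))$, and $p_t(\y_k)$ for every $t>k$. Thus $f(\y_k)=f_k(\y_k)>\eps$, and the two oracles return the same subgradient.

By induction on $k$, the simulated run coincides with the run on $f$. For large $n$ the event \eqref{eq:good} has probability at least $1-\delta$. Averaging over the frame yields one function on which the method fails with at least this probability.
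\end{proof}

\subsection{Analysis: the adaptive case}

Without $f(\xs)$ and $\psi$ the right step length is unknown, so we stop tracking the distance from $\xs$ to an iterate. We track its distance to a subspace $E$ instead, as in the analysis of subspace search methods \cite{DTay}. Adding a direction to $E$ does not require knowing how far to move along it. Each long block of queries adds only two directions, so searching within $E$ takes a vanishing share of the time.

A block (Algorithm~\ref{alg:block}) works in homogeneous coordinates $\x=\bv/\sigma$, as in the perceptron; see \cite{GKO} for a recent use of conic lifting to remove learning rates. If $\sigma$ were frozen and $H$ were the identity, a \emph{Polyak step} of the block would be a normalized gradient step of length $1/\sigma$. The unknown length and the position within $E$ are learned by \emph{dilation steps}, a weak form of Shor's space dilation \cite{Shor} (see also \cite{YJY}).

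\begin{algorithm}[t]
\caption{One block}\label{alg:block}
\begin{algorithmic}[1]
\STATE Input: a subspace $E\subseteq\reals^n$, an integer $k$
\STATE Set $\z=(\bv,\sigma)=0\in\reals^n\times\reals$. Let $H$ be the identity on $E^\perp\times\{0\}$ and $e^{-4k}$ times the identity on $E\times\reals$.
\FOR{$k^{13}$ iterations}
\STATE If $\sigma>0$, query $\x=\bv/\sigma$ and set $\bu=\nabla f(\x)/\|\nabla f(\x)\|$, $\ba=(\bu,-\ip{\bu}{\x})$. Otherwise set $\ba=(0,-1)$.
\STATE $\nu=\sqrt{\ba^\top H^{-1}\ba}$
\IF{$\sigma>0$ and $\nu^2\le1+1/k$}
\STATE $\z\leftarrow\z-H^{-1}\ba$ \hfill(Polyak step)
\ELSE
\STATE $H\leftarrow H+k^{-8}\ba\ba^\top/\nu^2$, and then $\z\leftarrow\z-H^{-1}\ba/\nu$ \hfill(dilation step)
\ENDIF
\ENDFOR
\STATE Return the span of $E$, $\bv$, and the queried point of least value (if any).
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Polyak steps without parameters}\label{alg:full}
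\begin{algorithmic}[1]
\STATE Input: a starting point, taken as the origin. Set $E=\{0\}$.
\FOR{stage $k=1,2,\dots$}
\STATE Repeat $k$ times: replace $E$ by the output of Algorithm~\ref{alg:block} on $(E,k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma shows that a block lowers $I$ by almost one per iteration, unless the step length $s$ drops noticeably during the block.

\begin{lemma}\label{lem:block}
Let $f\in\F$, and consider a block in stage $k\ge k_0=\lceil\max\{200,\Lambda,2I^{1/16}\}\rceil$ in which every query has gap larger than $\eps$. Let $\rho$ and $\rho'$ be the distances from $\xs$ to the subspace before and after the block. Then
\[
I(\rho)-I(\rho')\ge k^{13}-87k^{12}-2k^{13}\ln\frac{s(\rho)}{s(\rho')} .
\]
\end{lemma}
\begin{proof}
We have $\rho'\le\rho\le D$. Put $m=s(\rho')$, so that $r_\eps\le m\le D$. If $m<s(\rho)/2$, the right side is negative and there is nothing to prove. Assume otherwise. Then \eqref{eq:Idrop} gives $\rho^2/m^2\le4I$.

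The best query of the block lies in the new subspace, so its distance to $\xs$ is at least $\rho'$. By Lemma~\ref{lem:margin}, its gap is at least $\psi(m)$. The same then holds for every query $\x$ of the block, and so $\ip{\bu}{\x-\xs}\ge m$. Let
\[
\w=(\xs,1)/m,\qquad\Psi=(\w-\z)^\top H(\w-\z).
\]
Initially $\Psi\le\rho^2/m^2+e^{-4k}(D^2+1)/m^2\le\rho^2/m^2+2$, because $k\ge\Lambda$. We also have
\begin{equation}\label{eq:cut}
\ip{\ba}{\z-\w}=\frac{\ip{\bu}{\x-\xs}}{m}\ge1\ \text{ if }\sigma>0,\qquad\ip{\ba}{\z-\w}\ge\frac1m\ \text{ if }\sigma\le0 .
\end{equation}

{\bf The potential.} A Polyak step changes $\Psi$ by $-2\ip{\ba}{\z-\w}+\nu^2\le-(1-1/k)$. For a dilation step, write $\eta=k^{-8}$, $\hat\ba=\ba/\nu$ and $\xi=\ip{\hat\ba}{\z-\w}$. By \eqref{eq:cut} and Cauchy--Schwarz, $0<\xi\le\sqrt\Psi$. The step changes $\Psi$ by
\[
\eta\xi^2-2\xi+\frac1{1+\eta},
\]
which is at most $1$ provided that $\Psi\le k^{16}$. By induction, $\Psi\le4I+2+k^{13}\le k^{16}$ throughout the block. In particular $\xi\le k^8$.

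{\bf Dilation steps are rare.} Let $M$ be their number. Each multiplies $\det H$ by $1+\eta$. By Fischer's inequality, the final determinant is at most the product of the determinants of the two diagonal blocks, on $E^\perp\times\{0\}$ and on $E\times\reals$.

In a dilation step, the component of $\hat\ba$ in $E^\perp\times\{0\}$ is either zero or has squared norm at most $1/\nu^2\le k/(k+1)$. Using $\ln\det A\le\operatorname{tr}(A-\mathrm{Id})$, the first block has log-determinant at most $M\eta k/(k+1)$.

For the second block, note that $\|\hat\ba\|=\xi\|\ba\|/\ip{\ba}{\z-\w}$. At a query we have $\|\ba\|\le1+D+\ip{\bu}{\x-\xs}$. So in both cases of \eqref{eq:cut},
\[
\|\hat\ba\|\le\xi(1+D+m)\le3k^8e^k .
\]
The eigenvalues of the second block therefore start at $e^{-4k}$ and stay below $1+9k^{21}e^{2k}\le e^{3k}$. Its dimension is at most $k(k+1)+1\le3k^2$, since each call to Algorithm~\ref{alg:block} adds at most two directions. Altogether,
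\[
M\ln(1+\eta)\le\frac{M\eta k}{k+1}+21k^3 .
\]
As $\ln(1+\eta)-\eta k/(k+1)\ge\eta/(2k)$, we obtain $M\le42k^{12}$.

{\bf Conclusion.} At the end of the block,
\[
\Psi\le\frac{\rho^2}{m^2}+2-\Big(1-\frac1k\Big)(k^{13}-M)+M\le\frac{\rho^2}{m^2}-k^{13}+87k^{12}.
\]
On the other hand, $H$ dominates the orthogonal projection onto $E^\perp\times\{0\}$, and the new subspace contains $E+m\bv$. Hence $\Psi\ge\operatorname{dist}(\xs-m\bv,E)^2/m^2\ge\rho'^2/m^2$. By \eqref{eq:Idrop},
\[
I(\rho)-I(\rho')\ge(k^{13}-87k^{12})\,y,\qquad\text{where } y=s(\rho')^2/s(\rho)^2 .
\]
The claim follows from $1+\ln y\le y\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Consider any initial run of complete blocks that contains no $\eps$-optimal query. Let $S$ be its number of iterations, and let $k$ be the stage of its last block. Stage $j$ has $j^{14}$ iterations, so $S\ge(k-1)^{15}/15$, and the stages before $k_0$ have $O(k_0^{15})$ iterations in total.

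Sum Lemma~\ref{lem:block} over the remaining blocks. The left sides add up to at most $I$. The logarithms are nonnegative and telescope to at most $\ln(D/r_\eps)\le2\Lambda$. Therefore
\[
S\le I+O(k_0^{15})+87\sum_{j\le k}j^{13}+O(\min\{\Lambda,k\}\,k^{13})=I+O\big(I^{15/16}+\Lambda^{15}+S^{14/15}\big).
\]
Here we used that the logarithms contribute only when $k\ge k_0\ge\Lambda$. This first gives $S=O(I+\Lambda^{15})$, and then $S\le I+O(I^{15/16}+\Lambda^{15})$.

So some block contains an $\eps$-optimal query. The first such block adds $O(k^{13})$ iterations, which the error term absorbs. Each iteration makes at most one query, and $I\le N+5\Lambda$ by \eqref{eq:NI}.
\end{proof}

\appendix
\section{Elementary properties of the recursion}

\begin{lemma}\label{lem:elem}
In every regime:
\begin{enumerate}
\item $\rho^2-s(\rho)^2$ is nondecreasing on $[0,\infty)$;
\item $N\le I$;
\item $I\le N+1+2\ln(D/r_\eps)$.
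\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Claim 1.} The function is the minimum of $\rho^2-r_\eps^2$ and $(\rho-r(\rho))(\rho+r(\rho))$. Both factors in the product are nonnegative and nondecreasing, because $r$ is nondecreasing and $1$-Lipschitz with $r(0)=0$.

{\bf Claim 2.} By \eqref{eq:Idrop}, each step of \eqref{eq:rec} lowers $I(\rho_t)$ by at least $1$.

{\bf Claim 3.} For $u\in[\rho_{t+1},\rho_t]$, Claim 1 gives $s(u)^2\ge u^2-\rho_{t+1}^2$, and monotonicity gives $s(u)\ge s(\rho_{t+1})$. Substituting $v=u^2-\rho_{t+1}^2$,
\[
I(\rho_t)-I(\rho_{t+1})\le\int_0^{s(\rho_t)^2}\frac{dv}{\max\{v,\,s(\rho_{t+1})^2\}}=1+2\ln\frac{s(\rho_t)}{s(\rho_{t+1})}.
\]
Sum over $t<N$, and use $I(\rho_N)\le\rho_N^2/r_\eps^2\le1$ together with $r_\eps\le s(\rho_N)\le s(\rho_0)\le D$.
\end{proof}

\end{document}
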